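# Online DR-Submodular Maximization with Semi-Bandit Feedback: Regret $\Theta(T^{5/8})$ at the Optimal Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine dimension-free minimax regret rates for online DR-submodular maximization over a down-closed convex set $\mathcal K$ when the learner sees the exact gradient only at the point it plays. For non-monotone rewards, Aggarwal and Lu (2026a) attain coefficient $\alpha_*\approx0.4013$ in this model with regret $O(RB(1+R)T^{2/3})$, where $R$ is the radius of $\mathcal K$ and $B$ bounds the gradients. For monotone rewards at coefficient $1-1/e$, the best known dimension-free rate is also $T^{2/3}$. We prove that the minimax regret at $1-1/e$ is $\Theta(RBT^{5/8})$. The same rate holds for non-monotone rewards that are nonnegative on a dilation $\rho\mathcal K\subseteq[0,1]^d$ with $\rho>3$, at the coefficient $1-\rho/(e(\rho-1))$, which we show is optimal. Lowering either coefficient by $\varepsilon$ changes the regret to $\Theta(RB\min\{T^{5/8},\sqrt{T/\varepsilon}\})$. Finally, we show that $\alpha_*$ is below the optimal coefficient of its class and that the minimax regret at $\alpha_*$ is $\Theta(RB\sqrt T)$.

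## 1 Introduction

Online algorithms for diminishing-returns (DR) submodular rewards usually play one point and measure the gradient at another. Aggarwal and Lu (2026a) attain coefficient $\alpha_*=0.401306\ldots$ for nonnegative non-monotone rewards while keeping both points in the feasible set $\mathcal K$. Their learner can therefore spend a round playing the point it wants to measure. This gives an algorithm for semi-bandit feedback, and it raises the regret from $O(RB(1+R)\sqrt T)$ to $O(RB(1+R)T^{2/3})$.

We ask how much of this increase is necessary. At $\alpha_*$, none of it is, and the factor $1+R$ can be removed too. The answer changes when the coefficient is the best one available. For monotone rewards, and for a family of non-monotone classes whose optimal coefficients we determine,

$$
\text{minimax semi-bandit regret at the optimal coefficient}=\Theta\bigl(RB\,T^{5/8}\bigr).\tag{1.1}
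$$

**Why the played point matters.** For concave rewards, the gradient at the played point gives the same worst-case rate as full information. The lower bound in (1.1) shows that this fails for DR-submodular rewards, since one freely placed feasible query gives $O(RB\sqrt T)$ on the same instances. It applies to every learner, so it limits every conversion to semi-bandit feedback that preserves the coefficient. The hard instances have dimension $O(T\log T)$ and can be scaled to have $R\le1$. They exclude bounds $RB\operatorname{poly}(1+R)T^c$ with $c<5/8$, but not bounds $\operatorname{poly}(d)\sqrt T$.

**What the lower bound needs.** A reward that makes exploration costly also pays the learner, and any payment above the approximation benchmark cancels regret. That reward must therefore be hard to approximate, and it must stay hard after the learner explores. We use two levels of hidden sets. Exploration reveals the outer level, which the learner needs in order to reach the benchmark. The inner level stays hidden.

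**How the exponent $5/8$ is obtained.** Take $RB=1$ and divide time into $N$ epochs of length $\ell$. Each epoch has a temporary reward of size $N^{-1/2}$ on fresh coordinates. A permanent reward of size about $\ell N^{-1/2}$ makes one exploration cost as much as a whole epoch of temporary reward. The permanent reward must be hard up to relative error $1/\ell$, so its optimum is hidden among about $\ell$ times as many decoy coordinates. The gradient bound then limits its size to $\ell^{-1/2}$. This allows $\ell=T^{1/4}$ and gives regret $TN^{-1/2}=T^{5/8}$.

The algorithm exploits the same limitation. The overlap between its state and the comparator raises the coefficient by order $\theta$, at an additive cost of order $\theta^{3/2}$ per round. The gain pays for exploration at rate about $\theta$. The regret is $O(\theta^{3/2}T+\sqrt{T/\theta})$, and we take $\theta=T^{-1/4}$.

**Contributions.**

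1. Theorem 6.4 proves the lower bound in (1.1) and determines the minimax regret on both sides of the optimal coefficient. The lower bound holds even if exact values are also observed.
2. Theorem 5.2 gives the matching upper bound, using projected ascent with a coordinatewise correction of the gradient.
3. Theorem 5.3 and Lemma 6.1 show that the exact-gradient, stochastic-gradient and semi-bandit bounds of Aggarwal and Lu (2026a) all improve to order $RB\sqrt T$, and no further.

**Table 1.** Semi-bandit regret with exact gradients.

| Rewards | Coefficient | Earlier bound | This work |
|---|---|---|---|
| Monotone | $1-1/e$ | $O(RBT^{2/3})$ | $\Theta(RBT^{5/8})$ |
| Nonnegative on $\rho\mathcal K\subseteq[0,1]^d$, $\rho>3$ | $1-\frac{\rho}{e(\rho-1)}$ | none | $\Theta(RBT^{5/8})$ |
| Nonnegative on the cube | $\alpha_*$ | $O(RB(1+R)T^{2/3})$ | $\Theta(RB\sqrt T)$ |

## 2 Related work

**Semi-bandit feedback.** For monotone rewards, projected ascent has $O(\sqrt T)$ regret at coefficient $1/2$ (Chen et al., 2018). Zhang et al. (2022) reach $1-1/e$ by querying along the segment from the origin to the action. Pedramfar and Aggarwal (2024) convert such methods to semi-bandit feedback at rate $T^{2/3}$, and Aggarwal and Lu (2026a) use this conversion. Pedramfar and Aggarwal (2026, Table 2) list the same rate and note that their hardness results concern coefficients only. Theorem 4.2 refines the comparison of Zhang et al. That overlap can improve $1-1/e$ on dense polytopes goes back to Feldman et al. (2011). Our form of this gain needs no density assumption.

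**Non-monotone coefficients.** With queries anywhere in the cube, Aggarwal and Lu (2026b) attain $4/9$, Aggarwal and Du (2026) attain $2\sqrt3-3$, and Chen et al. (2026) characterize the optimal offline constant. Infeasible queries cannot be played, so these algorithms do not apply here.

Proposition 4.3 modifies the argument of Aggarwal and Lu (2026a), whose delayed path is due to Buchbinder and Feldman (2024). It replaces coordinate chains by a double-greedy comparison (Buchbinder et al., 2015) in which all coordinates move together, as in Chen et al. (2019).

**Lower bounds.** Random hidden sets and the smoothing that conceals them come from the symmetry-gap method of Vondrák (2013). Chen et al. (2026) formulate the first-order condition needed for this smoothing. The closest construction is that of Pedramfar and Aggarwal (2026), in which a set is visible from the origin and invisible from points of large mass. They forbid the revealing queries through the constraint, whereas we allow them and bound their cost.

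Costly revealing actions give the rate $T^{2/3}$ in partial monitoring (Cesa-Bianchi et al., 2006). Tajdini et al. (2024) prove $T^{2/3}$ lower bounds for submodular bandits, with noisy values and a greedy benchmark. Neither result gives a bound for approximate regret with exact gradients.

## 3 Problem and feedback model

The set $\mathcal K\subseteq[0,1]^d$ is compact, convex and down-closed, and $R=\max_{x\in\mathcal K}\|x\|_2>0$. A reward is a $C^1$ function $f:[0,1]^d\to\mathbb R$ with $\|\nabla f\|_2\le B$ on $\mathcal K$. It is DR-submodular, meaning that $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. Such a function is concave on every segment with comparable endpoints.

The symbols $\odot$, $\wedge$, $\vee$ and $g^+$ denote the coordinatewise product, minimum, maximum and positive part. We put $x\oplus o=x+o-x\odot o$ and $x(S)=\sum_{i\in S}x_i$. We consider three kinds of instance classes.

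- In $\mathcal I_{\rm cube}$, rewards are nonnegative on the cube. This is the class of Aggarwal and Lu (2026a).
- In $\mathcal I_\rho$, for $3<\rho<\infty$, we have $\rho\mathcal K\subseteq[0,1]^d$ and rewards are nonnegative on $\rho\mathcal K$. This includes all instances of $\mathcal I_{\rm cube}$ with $\mathcal K\subseteq[0,1/\rho]^d$.
- In $\mathcal I_\infty$, rewards are nonnegative and monotone on the cube.

For $\rho\in(3,\infty]$, put

$$
\kappa=\frac1{\rho-1}\in[0,\tfrac12),\qquad \alpha_\rho=1-\frac{1+\kappa}{e}>0.448 .
$$

An oblivious adversary chooses $f_1,\dots,f_T$. The learner knows $\mathcal K$, $B$ and $T$. In round $t$ it plays $p_t\in\mathcal K$ and then observes $\nabla f_t(p_t)$. Its regret is

$$
\operatorname{Reg}_\alpha(T)=\alpha\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-\mathbb E\sum_{t=1}^Tf_t(p_t).
$$

The dimension-free minimax regret of $\mathcal I_\rho$ is

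$$
V_\rho(\alpha,T)=\sup_{d,\mathcal K,B}\ \inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\frac{\operatorname{Reg}_\alpha(T)}{RB}.
$$

It is nondecreasing in $\alpha$, because rewards are nonnegative on $\mathcal K$. Unspecified constants depend only on $\rho$.

## 4 First-order comparisons that pay for exploration

### 4.1 A gain from overlap

The first lemma bounds an overlap term from below by a gain, a term linear in $o-x$, and a small quadratic error.

**Lemma 4.1.** *Let $g,x,o\ge0$ be scalars, $a\in(0,1]$ and $\theta\in[0,1]$. Put $I=1$ if $\sqrt a\,x\ge\sqrt\theta\,g$ and $I=0$ otherwise. Then*

$$
g\min\{o,ax\}\ \ge\ \theta gx+\theta Ig\,(o-x)-\frac{\theta^{3/2}}{\sqrt a}(g^2+o^2).
$$

*Proof.* If $I=0$, then $\theta gx\le\theta^{3/2}g^2/\sqrt a$, so the right side is nonpositive. If $I=1$, the right side is at most $\theta go-\theta^{3/2}o^2/\sqrt a$. This is at most $go$. By the arithmetic-geometric mean inequality, it is also at most $\sqrt{a\theta}\,g^2\le g\,ax$. ∎

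For a state $x\in\mathcal K$ and $a\in(0,1]$, write $g=\nabla f(ax)$ and define

$$
H_i(a)=g_i-\theta g_i^+\,\mathbf 1\bigl\{\sqrt a\,Bx_i\ge\sqrt\theta\,Rg_i^+\bigr\},\qquad
G_\theta(f,x)=\int_0^1e^{a-1}H(a)\,da .\tag{4.1}
$$

For uniform $a$, the vector $e^{a-1}H(a)$ is an unbiased estimate of $G_\theta(f,x)$. It uses one feasible gradient and has norm at most $B$.

**Theorem 4.2.** *On $\mathcal I_\rho$, for all $x,o\in\mathcal K$ and $\theta\in[0,1]$,*

$$
\alpha_\rho f(o)-\Bigl(1-\frac\theta e\Bigr)f(x)\le\langle G_\theta(f,x),o-x\rangle+4\theta^{3/2}RB .\tag{4.2}
$$

*Proof.* Fix $a\in(0,1]$, and put $y(a)=f(ax)$ and $g=\nabla f(ax)$. Let $u_i=\min\{o_i,ax_i\}$ if $g_i\ge0$, and $u_i=0$ otherwise. We claim that $C=ax+o-u$ satisfies

$$
f(C)\ge(1-\kappa a)f(o).
$$

If $\rho=\infty$, then $C=ax\vee o$, and the claim follows from monotonicity. Otherwise let $W=o+(ax-u)/(\kappa a)$. Then $o\le W\le o+(\rho-1)x$, so $W\in\rho\mathcal K$ and $f(W)\ge0$. Since $C=(1-\kappa a)o+\kappa aW$, concavity proves the claim.

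Next, $C-ax=o-u\ge0$, so

$$
(1-\kappa a)f(o)-y(a)\le\langle g,o\rangle-\langle g^+,o\wedge ax\rangle .
$$

Apply Lemma 4.1 to $(g_i^+/B,\ x_i/R,\ o_i/R)$ and sum over $i$. Using $y'(a)=\langle g,x\rangle$, we obtain

$$
(1-\kappa a)f(o)\le y(a)+y'(a)-\theta\langle g^+,x\rangle+\langle H(a),o-x\rangle+\frac{2\theta^{3/2}RB}{\sqrt a}.
$$

Multiply by $e^{a-1}$ and integrate over $(0,1]$. The left side gives $\alpha_\rho f(o)$, and $y+y'$ gives $f(x)-f(0)/e$. Because $\langle g^+,x\rangle\ge\max\{0,y'(a)\}$,

$$
\int_0^1e^{a-1}\langle g^+,x\rangle\,da\ge\frac{f(x)-f(0)}e .
$$

The error term integrates to at most $4\theta^{3/2}RB$. Dropping $-(1-\theta)f(0)/e\le0$ gives (4.2). ∎

### 4.2 Rewards that are nonnegative on the cube

For $\mathcal I_{\rm cube}$, we need a coefficient above $\alpha_*$ and an estimator whose size does not depend on the dimension. We have not optimized the coefficient.

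**Proposition 4.3.** *For each $x\in\mathcal K$ there are random points $p,Z\in[0,x]$ and a random vector $M\in[0,0.71]^d$, with laws depending only on $x$, such that every reward in $\mathcal I_{\rm cube}$ and every $o\in\mathcal K$ satisfy*

$$
0.4022f(o)-\mathbb Ef(p)\le\bigl\langle\mathbb E[M\odot\nabla f(Z)],\,o-x\bigr\rangle .
$$

The proof is in Appendix B.

## 5 The online algorithm and its guarantees

Suppose that every reward and all $x,o\in\mathcal K$ satisfy

$$
\alpha f(o)-(1-\gamma)\,\mathbb Ef(p(x))\le\langle G(f,x),o-x\rangle+\nu,\tag{5.1}
$$

where $\gamma\in(0,1)$ and the law of $p(x)\in\mathcal K$ depends only on $x$. Suppose also that one gradient query at a random feasible point gives an unbiased estimate $\widehat G$ of $G(f,x)$ with $\mathbb E\|\widehat G\|_2^2\le\Lambda^2$.

> **Algorithm 1.** Set $x_1=0$ and $\eta=(R/\Lambda)\sqrt{\gamma/T}$. In round $t$:
>
> 1. With probability $1-\gamma$, play $p(x_t)$ and set $D_t=0$.
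> 2. Otherwise play the query point for $x_t$, form $\widehat G$, and set $D_t=\widehat G/\gamma$.
> 3. Let $x_{t+1}$ be the Euclidean projection of $x_t+\eta D_t$ onto $\mathcal K$.

The following is the usual analysis of projected ascent (Zinkevich, 2003).

**Lemma 5.1.** *Algorithm 1 satisfies $\operatorname{Reg}_\alpha(T)\le R\Lambda\sqrt{T/\gamma}+\nu T$.*

*Proof.* Given the past, $D_t$ has mean $G(f_t,x_t)$ and second moment at most $\Lambda^2/\gamma$. Summing

$$
2\eta\langle D_t,o-x_t\rangle\le\|x_t-o\|_2^2-\|x_{t+1}-o\|_2^2+\eta^2\|D_t\|_2^2
$$

gives $\mathbb E\sum_t\langle G(f_t,x_t),o-x_t\rangle\le R\Lambda\sqrt{T/\gamma}$. Query points earn nonnegative reward, so round $t$ earns at least $(1-\gamma)\mathbb Ef_t(p(x_t))$ in expectation. Now sum (5.1). ∎

**Theorem 5.2.** *For $\rho\in(3,\infty]$ and $T\ge1$,*

$$
\begin{aligned}
V_\rho(\alpha_\rho-\varepsilon,T)&\le\min\{6T^{5/8},\sqrt{T/\varepsilon}\}&&(0\le\varepsilon<\alpha_\rho),\\
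V_\rho(\alpha_\rho+\varepsilon,T)&=O(T^{5/8}+\varepsilon^{3/2}T)&&(0\le\varepsilon\le1-\alpha_\rho).
\end{aligned}
$$

*Proof.* Inequality (4.2) is (5.1) with $p(x)=x$, $\gamma=\theta/e$ and $\Lambda=B$. Taking $\theta=T^{-1/4}$ gives $V_\rho(\alpha_\rho,T)\le(\sqrt e+4)T^{5/8}$. For the bound $\sqrt{T/\varepsilon}$, take $\theta=0$ and multiply (4.2) by $1-\gamma$, where $\gamma=\varepsilon/\alpha_\rho$.

For the second line, first let $\varepsilon\le1/13$ and take $\theta=\max\{T^{-1/4},13\varepsilon\}$. Multiply (4.2) by $1+\varepsilon/\alpha_\rho\le1+\theta/(2e)$. The result implies (5.1) with $\gamma=\theta/(2e)$, $\Lambda=2B$ and $\nu=8\theta^{3/2}RB$. If $\varepsilon>1/13$, always playing $0$ has regret at most $RBT$, which suffices. ∎

**Theorem 5.3.** *On $\mathcal I_{\rm cube}$, Algorithm 1 attains $\operatorname{Reg}_{\alpha_*}(T)\le16RB\sqrt T$. The same bound holds if the observed gradients are conditionally unbiased with second moment at most $B^2$.*

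*Proof.* Multiply Proposition 4.3 by $1-\gamma$ with $\gamma=1/500$. Then $0.4022(1-\gamma)>0.40139>\alpha_*$. The estimator is linear in the observed gradient, so it remains unbiased under noise, and $\Lambda=0.71B$ is valid. Lemma 5.1 applies, and $0.71\sqrt{500}<16$. ∎

For a budget $\sum_ix_i\le k$, this replaces the earlier $O(kBT^{2/3})$ by $O(B\sqrt{kT})$.

## 6 The lower bound

Fix $\rho\in(3,\infty]$ and a scale $\tau\in(0,1]$, with $\tau\le1/\rho$ if $\rho$ is finite. The ratios of regret to $RB$ below do not depend on $\tau$.

### 6.1 Linear rewards

We start with an elementary bound, which shows that Theorem 5.3 has the optimal order.

**Lemma 6.1.** *For each class of Section 3, each $\alpha\in(0,1]$ and each $T$, there is a set $\mathcal K$ on which every learner has worst-case regret at least $\frac\alpha2RB\sqrt T$, even with full information.*

*Proof.* Let $d=T+\lceil2T/\alpha\rceil$ and $\mathcal K=\{x\in[0,\tau]^d:\sum_ix_i\le\tau T\}$. Let $f_t(x)=x_{i_t}$, with the indices drawn uniformly without replacement. Then $B=1$, $R=\tau\sqrt T$, and the best fixed point earns $\tau T$. The learner's expected total is at most $\tau T^2/(d-T)\le\alpha\tau T/2$. ∎

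### 6.2 A permanent and a temporary reward

Define

$$
\phi(s)=(1+\kappa)(1-e^{-s})-\kappa s .
$$

Since $\kappa<1/2$, this function is strictly increasing on $[0,1]$, and $\phi(1)=\alpha_\rho$.

Let $\sigma$ be a linear form with positive coefficients. Call a function on a nonnegative orthant *admissible for $\sigma$* if it is $C^1$, DR-submodular, at most $2$, and nonnegative where $\sigma\le\rho$. If $\rho=\infty$, we also require it to be monotone.

The next two lemmas hold with constants $\delta_0\in(0,\frac18]$ and $\mu\in(0,\frac1{12}]$ that depend only on $\rho$. They are proved in Appendix A. In the first, $b$ stands for mass on a hidden optimum and $a$ for the remaining mass.

**Lemma 6.2.** *For each $\delta\in(0,\delta_0/2]$ there is a function $F(a,b)$, admissible for $a+b$, such that $F(0,1)\ge1-3\delta$ and*

$$
F(a,b)=\phi(a+b)\qquad\text{when }a+b\le1\text{ and }b\le\delta .
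$$

*Its partial derivatives are at most $2$ in absolute value.*

The temporary reward also depends on a second block of coordinates, which contains nested hidden sets $O\subseteq A$. The variables $u,v,w$ stand for the mass outside $A$, in $A\setminus O$, and in $O$.

**Lemma 6.3.** *Let $\sigma=(a+b+u+v+w)/2$. There are a function $J(a,b,u,v,w)$, admissible for $\sigma$ and with bounded gradient, and a smooth function $\Gamma(\sigma,z)$, with the following properties.*

1. *$J(0,1,0,0,1)\ge1-\mu$.*
2. *If $\sigma\le1$ and $b+w\le\delta_0$, then $J=\Gamma\bigl(\sigma,(a+b)-(v+w)\bigr)$.*
3. *If $0\le\sigma\le1$ and $z\ge1/4$, then $\Gamma(\sigma,z)=\Gamma(\sigma,1)\le\alpha_\rho-2\mu$.*

Property 2 conceals both optima, even from a learner who knows $A$. Property 3 applies when the first block is heavily used and $A$ is not. It conceals $A$ and keeps the reward strictly below $\alpha_\rho$. The identities in both lemmas hold on convex sets with nonempty interior, so the gradients agree there as well.

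### 6.3 The minimax regret

**Theorem 6.4.** *For every $\rho\in(3,\infty]$, uniformly in $T\ge1$ and $\varepsilon$,*

$$
\begin{aligned}
V_\rho(\alpha_\rho-\varepsilon,T)&=\Theta\bigl(\min\{T^{5/8},\sqrt{T/\varepsilon}\}\bigr)&&(0\le\varepsilon\le\alpha_\rho/2),\\
V_\rho(\alpha_\rho+\varepsilon,T)&=\Theta\bigl(T^{5/8}+\varepsilon^{3/2}T\bigr)&&(0\le\varepsilon\le1-\alpha_\rho).
\end{aligned}
$$

*The lower bounds also hold when $f_t(p_t)$ is observed. The first holds in dimension $O(T\log(2T))$.*

*Proof.* Theorem 5.2 gives the upper bounds. We begin with the first lower bound. Put

$$
c_0=\phi(1)-\phi(\tfrac12)\in(0,1),\qquad c_1=\min\{\delta_0/2,\ \mu c_0/18\}.
$$

Lemma 6.1 covers $\varepsilon>c_1$, so assume $\varepsilon\le c_1$. Set

$$
\ell=\bigl\lfloor\min\{T^{1/4},c_1/\varepsilon\}\bigr\rfloor,\quad
N=\lfloor T/\ell\rfloor,\quad
\delta=\frac{c_1}{\ell},\quad
\beta=\frac1{\sqrt N},\quad
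\lambda=\frac{2\beta\ell}{c_0}.\tag{6.1}
$$

Then $\varepsilon\le\delta\le c_1$, $N\ge\ell^3$ and $\beta\le\lambda$. Let $L=\lceil4/\delta_0\rceil$, and let $m$ be an integer chosen below.

*The instance.* Use disjoint coordinate blocks $E_0,\dots,E_N$. Put $m_0=Nm$ and $|E_0|=\lceil2/\delta\rceil m_0$. For $j\ge1$, put $m_j=m$ and $|E_j|=L^2m$. The feasible set is

$$
\mathcal K=\{x\in[0,\tau]^d:\ x(E_j)\le\tau m_j\text{ for }0\le j\le N\}.
$$

Draw the following sets uniformly, independently across blocks. The set $O_0\subseteq E_0$ has size $m_0$. For $j\ge1$, draw $A_j\subseteq E_j$ of size $Lm$, and then $O_j\subseteq A_j$ of size $m$. Define

$$
(a,b)=\frac{\bigl(x(E_0\setminus O_0),\,x(O_0)\bigr)}{\tau m_0},\qquad
(u_j,v_j,w_j)=\frac{\bigl(x(E_j\setminus A_j),\,x(A_j\setminus O_j),\,x(O_j)\bigr)}{\tau m}.
$$

Split the first $N\ell$ rounds into $N$ epochs of length $\ell$. Throughout epoch $j$, the reward is

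$$
f_t(x)=\lambda F(a,b)+\beta J(a,b,u_j,v_j,w_j).\tag{6.2}
$$

Any remaining rounds have reward zero. Nonnegative linear substitutions preserve DR-submodularity, so admissibility places this instance in $\mathcal I_\rho$.

We have $R\le\tau\sqrt{2Nm}$. The partial derivatives of (6.2) are $O(\lambda/(\tau Nm))$ on $E_0$, are $O(\beta/(\tau m))$ on $E_j$, and vanish elsewhere. We may therefore choose $B$, independently of the hidden sets, so that

$$
RB=O\bigl(\lambda/\sqrt\delta+\beta\sqrt N\bigr)=O\bigl(\sqrt{\ell^3/N}+1\bigr)=O(1).\tag{6.3}
$$

The point equal to $\tau$ on $O_0\cup\dots\cup O_N$ and to zero elsewhere is feasible. In each of the first $N\ell$ rounds it earns at least

$$
\lambda(1-3\delta)+\beta(1-\mu).\tag{6.4}
$$

*A reference run.* Fix the learner's random bits. Write $s=a+b$ and $\sigma_j=(s+u_j+v_j+w_j)/2$. These quantities do not depend on the hidden sets, and they are at most $1$ on $\mathcal K$.

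Call a round a *probe* if its action has $s<1/2$. Call it *blind* if neither it nor an earlier round of its epoch is a probe. In the reference run, a round of epoch $j$ is answered with the value and gradient of

$$
\begin{cases}
\lambda\phi(s)+\beta\,\Gamma(\sigma_j,1),&\text{if the round is blind},\\
\lambda\phi(s)+\beta\,\Gamma\bigl(\sigma_j,\ s-x(A_j)/(\tau m)\bigr),&\text{otherwise}.
\end{cases}
$$

The reference run is determined by $A_1,\dots,A_N$. Which rounds of epoch $j$ are blind, and the actions in those rounds, are determined by $A_1,\dots,A_{j-1}$.

We use the Chernoff bound for sampling without replacement (Hoeffding, 1963, Theorem 4). If a sum of sampled numbers in $[0,1]$ has mean at most $\bar m$, it exceeds $2\bar m$ with probability at most $e^{-\bar m/3}$. For the reference action in a round of epoch $j$, this gives

$$
\begin{aligned}
\Pr[b>\delta]&\le e^{-m_0\delta/6}\le e^{-c_1m/6},\\
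\Pr[w_j>2/L]&\le e^{-m/(3L)},\\
\Pr[\text{the round is blind and }v_j+w_j>2/L]&\le e^{-m/(3L)}.
\end{aligned}
$$

For the first two bounds we condition on $A_1,\dots,A_N$, and for the third on $A_1,\dots,A_{j-1}$.

Let $\mathcal E$ be the event that none of these exceptions occurs in any round. By a union bound, we can choose $m=O(\log(2T))$ so that

$$
\Pr[\mathcal E^c]\le\frac{\mu c_0}{32\ell}.\tag{6.5}
$$

The dimension is then $O(Nm/\delta)=O(T\log(2T))$.

On $\mathcal E$, every reference action in epoch $j$ has $b\le\delta$ and $b+w_j\le\delta_0$. Every blind action also has $s-v_j-w_j>1/4$. By Lemmas 6.2 and 6.3, the reference answers equal the true answers. By induction on the round, the true and reference runs coincide on $\mathcal E$.

*The reward of an epoch.* Suppose $\mathcal E$ holds. An epoch without a probe earns at most

$$
\ell\bigl[\lambda\alpha_\rho+\beta(\alpha_\rho-2\mu)\bigr].\tag{6.6}
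$$

An epoch with a probe earns at most $\ell\lambda\alpha_\rho-\lambda c_0$ from $F$ and at most $2\beta\ell$ from $J$. Since $\lambda c_0=2\beta\ell$ and $\alpha_\rho>2\mu$, it also satisfies (6.6).

Outside $\mathcal E$, a round earns at most $4\lambda$. By (6.5), this adds at most $\beta\mu/4$ to the expected reward per round. Comparing with (6.4) and averaging over the learner's bits gives

$$
\begin{aligned}
\mathbb E\operatorname{Reg}_{\alpha_\rho-\varepsilon}(T)
&\ge N\ell\Bigl[\beta(\mu-\varepsilon)-\lambda(\varepsilon+3\delta)-\frac{\beta\mu}4\Bigr]\\
&\ge N\ell\beta\Bigl[\frac{3\mu}4-\frac{9c_1}{c_0}\Bigr]
\ \ge\ \frac\mu4\,\ell\sqrt N\ \ge\ \frac\mu4\sqrt{\frac{\ell T}2}.
\end{aligned}
$$

Some fixed choice of hidden sets has at least this regret. Together with (6.1) and (6.3), this proves the first lower bound.

*Coefficients above $\alpha_\rho$.* The term $T^{5/8}$ follows from monotonicity in $\alpha$. For the other term, let $\varepsilon>0$, keep only the block $E_0$, and take $f_t=F(a,b)$ with $\delta=\varepsilon\delta_0/2$. Then $RB=O(\varepsilon^{-1/2})$.

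Answer the reference run with $\phi(s)$. For large $m_0$, all its actions have $b\le\delta$ except with probability $Te^{-m_0\delta/6}\le\varepsilon/8$. The expected regret per round is therefore at least $\varepsilon-3\delta-\varepsilon/4\ge\varepsilon/2$. Dividing by $RB$ gives $\Omega(\varepsilon^{3/2}T)$. ∎

For fixed $\varepsilon$, the last union bound tolerates $e^{\Omega(d)}$ feasible queries. Hence $\alpha_\rho$ is also the best coefficient on $\mathcal I_\rho$ for offline algorithms with polynomially many feasible queries.

## 7 Conclusion

On each class $\mathcal I_\rho$ with $\rho>3$, including the monotone class, semi-bandit feedback raises the dimension-free regret at the optimal coefficient from $\sqrt T$ to exactly $T^{5/8}$. Any fixed reduction of the coefficient restores $\sqrt T$. For the same reason, the first-order regret bounds of Aggarwal and Lu (2026a) improve to $\Theta(RB\sqrt T)$ at their coefficient.

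We do not determine the best feasible-query coefficient of $\mathcal I_{\rm cube}$, or the semi-bandit rate at that coefficient. The $T^{5/8}$ algorithm uses exact gradients, because (4.1) is nonlinear in the response.

## AI use statement

This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A Proofs of Lemmas 6.2 and 6.3

### A.1 A cone of functions and an exponential profile

Put $r=\min\{1/8,(\rho-3)/8\}$. Let $\mathcal C$ consist of the $C^1$ functions $Q\ge0$ on a nonnegative orthant whose gradient is nonpositive and coordinatewise nondecreasing. This class is closed under sums, products, nonnegative multiples and nonnegative linear substitutions.

**Lemma A.1.** *Let $Q\in\mathcal C$ satisfy $Q(0)\le1$ and vanish where $\sigma\ge3+8r$. Then $(1+\kappa)(1-Q)-\kappa\sigma$ is admissible for $\sigma$.*

*Proof.* Only nonnegativity for finite $\rho$ needs an argument. The function $Q$ is convex on rays from the origin and vanishes at $\sigma=\rho$. Hence $Q\le1-\sigma/\rho$ where $\sigma\le\rho$. Now use $(1+\kappa)/\rho=\kappa$. ∎

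We also need a smooth, convex, nonnegative function $k$ with

$$
k'\le-k,\qquad k(a)=e^{-a}\ \ (a\le1+2r),\qquad k(a)=0\ \ (a\ge2+4r).\tag{A.1}
$$

To construct it, follow $e^{-a}$ up to $a=1+3r$, continue along the tangent until it reaches zero, and then stay at zero. This function is convex and satisfies the differential inequality almost everywhere. Convolve it with a smooth kernel $\vartheta\ge0$ supported in $[-r,r]$ and normalized by $\int e^t\vartheta(t)\,dt=1$. The result satisfies (A.1).

The constant $\delta_0$ is chosen in Section A.3 and satisfies $\delta_0\le r$.

### A.2 The permanent reward

*Proof of Lemma 6.2.* For $t\in[\delta,2\delta]$, put

$$
Q_t(a,b)=\bigl(1-(b-t)^+\bigr)^+\,k\bigl(a+\min\{b,t\}\bigr).
$$

This function is continuous, and its gradient is

$$
\begin{cases}
\bigl(k'(a+b),\ k'(a+b)\bigr),&b<t,\\
\bigl((1+t-b)k'(a+t),\ -k(a+t)\bigr),&t<b<1+t,\\
(0,0),&b>1+t.
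\end{cases}
$$

Both components lie in $[-1,0]$ and are nondecreasing in each variable. At $b=t$ this uses $k'\le-k$.

Let $Q$ be the average of $Q_t$ over uniform $t$. A given point lies on a kink for at most one $t$, so dominated convergence shows that $Q$ is $C^1$. Thus $Q\in\mathcal C$. Moreover, $Q=k(a+b)$ for $b\le\delta$, $Q(0,1)\le2\delta$, and $Q$ vanishes when $a\ge2+4r$ or $b\ge1+r$. By Lemma A.1, $F=(1+\kappa)(1-Q)-\kappa(a+b)$ has the stated properties. ∎

### A.3 The temporary reward

*Proof of Lemma 6.3.* We first obtain property 2 to first order in $b+w$, and then make it exact.

*Step 1: a perturbed exponential.* Fix smooth cutoffs $\chi$ and $\zeta$ with values in $[0,1]$. The function $\chi$ equals $1$ near $0$ and vanishes outside $(-\frac14,\frac14)$. The function $\zeta$ equals $1$ on $[0,1+r]$ and vanishes on $[1+2r,\infty)$. With $\bar a=(a+u+v)/2$, define

$$
P_\pm(a,u,v)=\frac{k(\bar a)}2\Bigl[1-\xi\,\zeta(\bar a)\Bigl(\chi(a-v)\mp\frac{\chi'(a-v)}r\Bigr)\Bigr].
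$$

The perturbation is supported on the compact set $\bar a\le1+2r$. On that set, the value of $k(\bar a)$, the negatives of its first partial derivatives, and all its second partial derivatives are at least $e^{-2}/4$. We can therefore fix $\xi\in(0,1)$, depending only on $r$, so that $P_\pm\in\mathcal C$. Put $\mu=\xi/12$.

Let $\omega\in(0,r]$ be chosen later. Let $h$ be the convolution of $(1-t)^+$ with a smooth even probability density supported in $[-\omega,\omega]$. Then $h\in\mathcal C$ and $h(1)\le\omega$. Also $h(t)=1-t$ for $t\le1-\omega$, and $h(t)=0$ for $t\ge1+r$. Define

$$
Q^0=\sum_\pm h\Bigl(\frac{b+w}2\pm r(b-w)\Bigr)P_\pm(a,u,v),\qquad
Q^1=Q^0(a+b,0,u,v+w,0).
$$

Both functions belong to $\mathcal C$, and both equal $1-\xi$ at the origin.

If $\sigma\ge3+8r$, then either $\bar a\ge2+4r$ or $(b+w)/2\ge1+4r$. In the second case, both arguments of $h$ are at least $(1-2r)(1+4r)\ge1+r$. Thus $Q^0=0$ in either case.

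*Step 2: agreement to first order.* Put $t=b+w$ and $\Omega=\{\sigma\le1+r,\ t\le1/4\}$. Let

$$
D(a,u,v)=e^{-\bar a}\bigl(1-\xi\chi(a-v)\bigr).
$$

On $\Omega$, the function $h$ is affine, $\zeta=1$, and $k$ is exponential. Hence

$$
\begin{aligned}
Q^0&=\Bigl(1-\frac{b+w}2\Bigr)D-(b-w)\,\xi e^{-\bar a}\chi'(a-v)=D+b\,\partial_aD+w\,\partial_vD,\\
Q^1&=D(a+b,u,v+w).
\end{aligned}
$$

So $\Delta=Q^0-Q^1$ vanishes with its gradient at $t=0$. Its second derivatives are bounded on $\Omega$ and do not involve $\omega$. Therefore

$$
|\Delta|=O(t^2),\qquad\|\nabla\Delta\|=O(t)\qquad\text{on }\Omega.\tag{A.2}
$$

The constants here and in Step 3 are independent of $\omega$.

*Step 3: exact agreement.* Choose smooth cutoffs $\psi_1,\psi_2$ with values in $[0,1]$. The first equals $1$ on $[0,1]$ and vanishes on $[1+r,\infty)$. The second vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put

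$$
\psi=\psi_1(\sigma)\,\psi_2\bigl(\omega\log(1/t)\bigr),\qquad\delta_0=e^{-2/\omega}\le r,
$$

where the second factor is $1$ at $t=0$. Then $\psi$ is smooth and equals $1$ when $\sigma\le1$ and $t\le\delta_0$. Its support lies in $\Omega$, and on it $t\le e^{-1/\omega}\le\omega$. Differentiating gives

$$
t\|\nabla\psi\|+t^2\|\nabla^2\psi\|=O(\omega).\tag{A.3}
$$

Let $Q^2=(1-\psi)Q^0+\psi Q^1\ge0$. Its derivatives are

$$
\begin{aligned}
\nabla Q^2&=(1-\psi)\nabla Q^0+\psi\nabla Q^1-\Delta\nabla\psi,\\
\nabla^2Q^2&=(1-\psi)\nabla^2Q^0+\psi\nabla^2Q^1-\nabla\psi\,\nabla\Delta^{\top}-\nabla\Delta\,\nabla\psi^{\top}-\Delta\nabla^2\psi .
\end{aligned}
$$

The convex combinations have the signs required by $\mathcal C$. By (A.2) and (A.3), the other terms are $O(\omega)$, and they vanish outside $\Omega$. On $\Omega$, the function $k(\sigma)$ has first derivatives at most $-e^{-2}/2$ and second derivatives at least $e^{-2}/4$. Thus, for a constant $C$ independent of $\omega$,

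$$
Q=\frac{Q^2+C\omega\,k(\sigma)}{1-\xi/2}\in\mathcal C .
$$

*Step 4: verification.* Choose $\omega$ so that $4(1+C)\omega\le\mu$. Then $C\omega\le\xi/2$, so $Q(0)\le1$. Also $Q=0$ where $\sigma\ge3+8r$. By Lemma A.1,

$$
J=(1+\kappa)(1-Q)-\kappa\sigma
$$

is admissible. Its gradient is bounded because $\nabla Q(0)\le\nabla Q\le0$.

At $(0,1,0,0,1)$ we have $\sigma=1$, $\psi=0$ and $Q^0\le h(1)\le\omega$. Hence $J\ge1-4(1+C)\omega$ there, which is property 1. Property 2 holds with

$$
\Gamma(\sigma,z)=(1+\kappa)\Bigl[1-e^{-\sigma}\,\frac{1+C\omega-\xi\chi(z)}{1-\xi/2}\Bigr]-\kappa\sigma .
$$

For $z\ge1/4$ we have $\chi(z)=0$, and the fraction is at least $1+\xi/2$. For $\sigma\le1$ this gives $\Gamma(\sigma,z)\le\phi(\sigma)-\xi/(2e)\le\alpha_\rho-2\mu$, which is property 3. ∎

## Appendix B Proof of Proposition 4.3

In this appendix, all arithmetic on vectors is coordinatewise. We use the guide $z=4x/(5-x)\le x$ and the delay $s=0.329$.

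### B.1 The delayed path

Define

$$
Y_v=(1-z)(1-e^{-vx})+z\bigl(1-e^{-(v-s)^+x}\bigr),\qquad C_v=Y_v\oplus o .
$$

Then $Y_v\le x$ and $Y_v\le1-e^{-v}$. Also $\dot Y_v=W_vx$, where $W_v=1-z-Y_v$ for $v<s$ and $W_v=1-Y_v$ for $v>s$. In both cases $0\le W_v\le1$, so concavity gives

$$
\frac d{dv}\bigl[e^vf(Y_v)\bigr]\ge e^vf(Y_v+W_vo)-\bigl\langle e^vW_v\nabla f(Y_v),o-x\bigr\rangle .\tag{B.1}
$$

For $0<v\le s$, write $C_v=o+(1-e^{-v})\Delta$ with $0\le\Delta\le1-z\oplus o$. Diminishing returns and nonnegativity give

$$
f(o+\Delta)-f(o)\ge f(z\oplus o+\Delta)-f(z\oplus o)\ge-f(z\oplus o).
$$

By concavity,

$$
f(C_v)\ge f(o)-(1-e^{-v})f(z\oplus o).\tag{B.2}
$$

For $v<s$ we have $Y_v+W_vo=C_v-zo$, and diminishing returns gives $f(Y_v+W_vo)\ge f(C_v)-f(zo)$.

For $v>s$ we have $Y_v+W_vo=C_v$ and $\dot C_v=C_v\oplus x-C_v$. Therefore

$$
\frac d{dv}\bigl[e^vf(C_v)\bigr]\ge e^vf\bigl(Y_v\oplus(x\oplus o)\bigr)\ge f(x\oplus o)\ge\tfrac45f(z\oplus o).
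$$

The second inequality uses $Y_v\le1-e^{-v}$, concavity and nonnegativity. For the third, put $x'=5x-4z$. Then $x'\ge z$ and $1-x'=5(1-x)^2/(5-x)\ge0$, and concavity applies to $x\oplus o=\frac45(z\oplus o)+\frac15(x'\oplus o)$. Starting from (B.2) at $v=s$, we get

$$
e^vf(C_v)\ge e^sf(o)-\bigl[e^s-1-\tfrac45(v-s)\bigr]f(z\oplus o).
$$

Now integrate (B.1), and put $G_1=\int_0^1e^vW_v\nabla f(Y_v)\,dv$. This gives

$$
\begin{aligned}
ef(Y_1)\ge{}&\bigl[(2-s)e^s-1\bigr]f(o)-(e^s-1)f(zo)\\
&-\bigl[(2-s)e^s-2-\tfrac25(1-s)^2\bigr]f(z\oplus o)-\langle G_1,o-x\rangle .
\end{aligned}
$$

Since $1.38957<e^s<1.38958$,

$$
1.3219f(o)-ef(Y_1)\le0.142\bigl[f(z\oplus o)+\tfrac{11}4f(zo)\bigr]+\langle G_1,o-x\rangle .\tag{B.3}
$$

### B.2 A box comparison along two segments

The tangent bounds at $z$ and the identity $(1-z)o-\frac54z(1-o)=(1+\frac z4)(o-x)$ give

$$
f(z\oplus o)+\tfrac54f(zo)-\tfrac94f(z)\le\langle G_2,o-x\rangle,\qquad G_2=(1+\tfrac z4)\nabla f(z).\tag{B.4}
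$$

Let $\Phi(y)=f(zy)$, which is nonnegative and DR-submodular, and let $q=(6x+9)/16$. Consider

$$
L_v=vq,\qquad S_v=(1-v)o+vq,\qquad U_v=1-v+vq .
$$

We have $L_v\le S_v\le U_v$ and $\dot S_v=q(1-o)-(1-q)o$. Hence

$$
\frac d{dv}\Phi(S_v)\ge\langle\nabla\Phi(U_v),q(1-o)\rangle-\langle\nabla\Phi(L_v),(1-q)o\rangle .
$$

The choice of $q$ gives

$$
\tfrac16q-(1-q)x=\tfrac32(1-q)-q(1-x)=\tfrac16(4q-3)^2=:c\ge0 .
$$

It follows that

$$
\begin{aligned}
\frac d{dv}\bigl[\Phi(S_v)+\tfrac16\Phi(L_v)+\tfrac32\Phi(U_v)\bigr]\ge{}&\langle\nabla\Phi(L_v)-\nabla\Phi(U_v),c\rangle\\
&-\langle(1-q)\nabla\Phi(L_v)+q\nabla\Phi(U_v),o-x\rangle .
\end{aligned}
$$

The first term on the right is nonnegative. Integrating and using $\Phi(0)\ge0$,

$$
f(zo)+\tfrac32f(z)-\tfrac83f(zq)\le\langle G_3,o-x\rangle,\tag{B.5}
$$

where $G_3=\int_0^1\bigl[z(1-q)\nabla f(zL_v)+zq\nabla f(zU_v)\bigr]dv$.

### B.3 Cancellation and sampling

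Add (B.3), $0.142$ times (B.4), and $0.213$ times (B.5). The values at $z$, $zo$ and $z\oplus o$ cancel, leaving

$$
1.3219f(o)-ef(Y_1)-0.568f(zq)\le\langle G_1+0.142G_2+0.213G_3,\ o-x\rangle .
$$

Divide by $e+0.568$, and let $p$ equal $Y_1$ or $zq$ with probabilities proportional to $e$ and $0.568$. The coefficient is $1.3219/(e+0.568)>0.4022$.

Before division, the vector on the right is a sum of four averages of gradients taken in $[0,x]$, each with multipliers in $[0,1]^d$. Their weights are $e-1$, $0.1775$, $0.213$ and $0.213$, and the total is less than $0.71(e+0.568)$. Sampling one gradient in proportion to its weight gives the required $Z$ and $M$. ∎
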